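# The Exact One-Round Cost of a Byzantine Minority under High-Dimensional Gaussian Privacy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated learning, honest uploads carry Gaussian noise of known variance. Xiang, Wang, Lin and Wang use this noise to screen out Byzantine uploads, and report accuracy close to that of an attack-free system. We determine how close one aggregation step can come.

Suppose that honest workers upload independent draws from $\mathcal N(\mu,\sigma^2I_d)$, and that an omniscient attacker controls a fraction $\alpha\in(0,1/2)$ of the $n$ workers. Let $d/n\to\infty$, and if $\alpha>1/4$ let $n\to\infty$ too. We prove that the minimax squared error of estimating $\mu$ from the uploads is $(\Gamma(\alpha)+o(1))\,\sigma^2d/n$, where

$$
\Gamma(\alpha)=\begin{cases}\dfrac{1+\sqrt\alpha}{1-\sqrt\alpha},&\alpha\le 1/4,\\[3mm] 1+\dfrac1{1-2\alpha},&\alpha\ge 1/4.\end{cases}
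$$

This is also the sharp constant for robust Gaussian mean estimation in this regime, where earlier work gave the order of magnitude. The first branch comes from an attack that no test of the noise can detect. The second comes from a stronger attack that pays off only beyond $\alpha=1/4$. Our matching rule is not computationally efficient.

## 1 Introduction

A federated learning (FL) server trains a model from gradients computed by many workers. To protect their data, workers add Gaussian noise calibrated for differential privacy (DP) [2]. To protect the model, the server must tolerate Byzantine workers that send arbitrary vectors. The two goals interact, because noise gives malicious uploads room to hide [3].

Xiang et al. [1] observed that the noise can also help. When it dominates the gradient, an honest upload has a known distribution, and the server can test for it. Their protocol applies such a test and then compares the surviving uploads with a gradient computed on a small auxiliary dataset. They measure success against a *reference*, the same private system without attackers.

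How far can this design be improved? Existing rates cannot say. When the model dimension $d$ exceeds the number of workers $n$, and the Byzantine fraction is a constant below one half, the optimal squared error is of order $\sigma^2d/n$ with or without attackers [4]. The whole effect of the attack lies in the constant factor.

**Contributions:** We compute this factor for one round in which honest uploads are Gaussian with a common mean.

**1) The exact constant.** For $\alpha<1/2$ and $d\gg n$, the minimax error from the uploads alone is $(\Gamma(\alpha)+o(1))\sigma^2d/n$ (Theorem 3). For $\alpha>1/4$, the lower bound also needs $n\to\infty$. For example, 1% attackers raise the error 21% above the reference, and 20% attackers more than double it.

**2) The limit of noise tests.** For any $\alpha<1$, an attacker can make the joint law of all uploads exactly the attack-free law, under a Gaussian prior on $\mu$ (Theorem 2). Suppose the server may raise an alarm but rarely raises false ones. For $d\gg n$, its optimal undetected error is then $(1+\sqrt\alpha)^2+o(1)$ times the reference error (Theorem 4).

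**3) The auxiliary data needed.** Suppose the server holds a secret Gaussian estimate of $\mu$ with variance $\tau^2$ per coordinate, $d\ge n$, and $\alpha\in(0,1)$ is fixed. The reference error is asymptotically attainable if $\tau^2\ll\sigma^2d/n^2$. The factor $(1+\sqrt\alpha)^2$ remains unavoidable if $\tau^2\gg\sigma^2d/n^2$ (Theorem 5).

## 2 Background and Preliminaries

### 2.1 Private Federated Learning

In each round of [1], an honest worker averages normalized per-example gradients and adds Gaussian noise. The batch is kept small so that the noise dominates. We keep the privacy noise and neglect the sampling differences between workers. An honest worker $i$ thus uploads

$$
g_i=\mu+\sigma Z_i,\qquad Z_i\sim\mathcal N(0,I_d)\ \text{independent}.
$$

The privacy level enters only through the known number $\sigma$.

### 2.2 Gaussian Noise in High Dimension

For $d\gg n$, the vectors $Z_i/\sqrt d$ are nearly orthonormal [5]. We use two standard forms of this fact. For an $m\times d$ standard Gaussian matrix $Z$ and $s\ge 0$,

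$$
\Pr\big(\|Z\|>\sqrt d+\sqrt m+s\big)\le e^{-s^2/2},\qquad
\mathbb E\,\|ZZ^\top/d-I\|\le C\big(\sqrt{m/d}+m/d\big).\tag{1}
$$

See [6, Theorem II.13] and [7, Theorem 4.6.1]. Matrix norms are operator norms unless marked $F$ for Frobenius, and $C$ denotes universal constants.

## 3 Problems and Existing Solutions

### 3.1 Problem Setting

**Attacker:** The attacker controls $f=\alpha n$ workers, with $1\le f<n$. The other $h=n-f$ workers form the honest set $S$. As in [1], the attacker is omniscient: it knows $\mu$, the honest uploads and the aggregation rule before it acts.

**Defender:** The server knows $\sigma$ and $f$, and maps $g=(g_1,\dots,g_n)$ to an estimate $\hat\mu$. We compare

$$
\mathcal R=\inf_{\hat\mu}\ \sup_{\mu\in\mathbb R^d,\,S,\,\text{attack}}\mathbb E\|\hat\mu-\mu\|^2
\qquad\text{with}\qquad
\mathcal R_{\rm ref}=\frac{\sigma^2d}{h},
$$

the error of the honest average. We write $\mathcal R_\tau$ for the minimax error when the server also sees $g_0=\mu+\tau Z_0$. The noise $Z_0\sim\mathcal N(0,I_d)$ is independent of everything else and hidden from the attacker.

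### 3.2 Existing Solutions

| Work | Result on the $\sigma^2d/n$ term |
|---|---|
| Chen, Gao and Ren [8] | Order of magnitude, under Huber contamination |
| Dalalyan and Minasyan [9] | Constant $1$ in the limit $\alpha\to0$ |
| Peng and Neykov [4] | Order $\sigma^2d/(n-2f)$, for all $\alpha<1/2$ |
| This work | Exact constant for each $\alpha<1/2$, when $d\gg n\gg1$ |

1) *Rates and constants.* The closest result is that of Peng and Neykov [4], who determine the minimax error up to universal constants. Their lower bound symmetrizes the posterior between two groups of samples, and the mirroring step of our attack is of the same kind. The analysis in [9] loses a factor $1+O(\sqrt\alpha)$, and Theorem 3 shows that such a loss is necessary. Sharp constants are also known for heavy tails without contamination [10], and for the contamination term under bounded covariance [11].

2) *Private and resilient learning.* Allouah et al. [3] give matching rates up to logarithms. They note that the term coupling privacy with robustness is dominated by the privacy term once $d>f$. Trusted data is used against Byzantine majorities in [12, 13].

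3) *Attacks.* Hiding inside honest variation is a familiar strategy [14]. Canonne et al. [15] separate adaptive from oblivious attackers in mean *testing*, and point out that an adaptive attacker can align its sum with the honest sum. Our attack uses such an alignment, tuned so that the law of the uploads does not change.

## 4 Our Approach

**Observations:** The server can check how the honest noise vectors differ from one another. It cannot see their average, which is confounded with $\mu$. An omniscient attacker does see that average, and it is a perfectly Gaussian vector. The attacker can therefore reuse it as its own "noise", which pushes the aggregate further in the direction in which it is already wrong.

### 4.1 Method Overview

Our rule has two stages. The first finds every value of $\mu$ under which $h$ uploads look like honest noise. The second picks the point whose largest distance to these values is smallest. This choice is classical in optimal recovery [16], and smallest enclosing balls appear in Byzantine agreement in [17]. The new part is the sharp bound on the radius.

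### 4.2 First-stage Aggregation

Put $y_i=g_i/(\sigma\sqrt d)$. Call a point $m$ *$\zeta$-plausible* if, for some set $T$ of $h$ workers, the Gram matrix of $(y_i-m)_{i\in T}$ is within $\zeta$ of the identity in operator norm. These points form a compact set $\mathcal K_\zeta$.

Let $f<n/2$. Any two sets of size $h$ share at least $n-2f$ workers. Comparing two plausible points with the average of their shared uploads gives

$$
\operatorname{diam}(\mathcal K_\zeta)^2\le \frac{4(1+\zeta)}{n-2f}.\tag{2}
$$

### 4.3 Second-stage Aggregation

> **Algorithm 1: Aggregation**
> 1. Let $\hat\zeta$ be the least $\zeta\ge(n/d)^{1/4}$ for which $\mathcal K_\zeta$ is nonempty.
> 2. Output $\sigma\sqrt d$ times the center of the smallest ball containing $\mathcal K_{\hat\zeta}$.

The analysis rests on the following geometric statement, which is the case $\zeta=0$.

**Theorem 1 (Radius of the plausible set).** *Let $1\le f<n/2$, and let $y_1,\dots,y_n$ lie in a Euclidean space. Let $(\mu_\omega,S_\omega)_{\omega\in\Omega}$ be a finite family in which $|S_\omega|=n-f$ and the vectors $(y_i-\mu_\omega)_{i\in S_\omega}$ are orthonormal. Then one ball of squared radius $\Gamma(f/n)/n$ contains every $\mu_\omega$.*

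*Proof.* See Appendix A.2.

The center will be a weighted average of the $y_i$. A worker's weight depends on its probability of being honest under a distribution on $\Omega$, which is found by a fixed-point argument. The difficult workers are those whose probability is close to $1/2$.

### 4.4 Byzantine Attacks on Every Rule

Fix $\nu>0$ and an integer $k$ with $0\le k<f$ and $k\le h$. Set

$$
u=n-2k,\qquad \beta=f-k,\qquad \rho=\sqrt{\frac{\beta}{h+\beta+\nu}},\qquad r=\frac{\rho}{1-\rho}.
$$

For a set $I$ of workers, write $\bar g_I$ for its average upload and put $m_I=\sum_{i\in I}g_i/(|I|+\nu)$. Fix a partition of the workers into $U,K_1,K_2$ of sizes $u,k,k$, and a matching between $K_1$ and $K_2$.

> **Algorithm 2: Attack**
> 1. Choose $B\subseteq U$ of size $\beta$ and $j\in\{1,2\}$, uniformly and independently. The honest set is $S=(U\setminus B)\cup K_j$.
> 2. *Reuse the noise.* Draw independent $W_i\sim\mathcal N(0,\sigma^2I_d)$ for $i\in B$, with average $\bar W$. Worker $i\in B$ sends $m_S-(\mu-m_S)/\rho+W_i-\bar W$.
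> 3. *Mirror.* For each $i\in K_j$, the worker matched to $i$ sends $2m_U-g_i$.

**Theorem 2 (Effect of the attack).** *Let $\mu\sim\mathcal N(0,(\sigma^2/\nu)I_d)$, in any dimension $d$. Under Algorithm 2, $\mathbb E[\mu\mid g]=(1-\nu r/u)\,m_U$, and every rule $\hat\mu(g)$ satisfies*

$$
\mathbb E\|\hat\mu-\mu\|^2\ \ge\ \sigma^2d\;\frac{1+2r-\nu r^2/u}{u+\nu}.\tag{3}
$$

*If $k=0$, then $g$ has exactly the law it would have if all $n$ workers were honest.*

*Proof.* See Appendix A.3.

### 4.5 Discussions

**The attack does not need large gradients.** The parameter $\nu$ is the ratio of noise energy to gradient energy in one upload. For fixed $\alpha$ and $k/n$, the right side of (3) has the same leading term for all $\nu=o(n)$. This includes $1\ll\nu\ll n$, where noise dominates each upload but the honest average is informative.

**Weak gradients are lost.** Take $k=0$ and $\nu=hn/f$, so that $\mathbb E\|\mu\|^2=\alpha\mathcal R_{\rm ref}$. Then $\rho=\alpha$ and $\mathbb E[\mu\mid g]=0$. The uploads look clean, yet no square-integrable function of them has a positive expected inner product with $\mu$.

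## 5 Theoretical Guarantees

**Utility against a Byzantine minority:** Algorithms 1 and 2 match.

**Theorem 3 (Exact constant).** *Let $f/n\to\alpha\in(0,1/2)$ and $d/n\to\infty$. If $\alpha>1/4$, assume also that $n\to\infty$. Then*

$$
\mathcal R=(\Gamma(\alpha)+o(1))\,\frac{\sigma^2d}{n},
$$

*and Algorithm 1 attains this error. The same holds if the attacker chooses which $f$ workers to corrupt after seeing the noise of all $n$.*

*Proof.* See Appendix A.4.

**Testing the noise:** Against a Byzantine majority, the uploads alone cannot identify $\mu$, but a test can still raise an alarm. Say that a rule has *level $q$* if, for every $\mu$, it raises an alarm with probability at most $q$ when all workers are honest. Its *undetected error* is the supremum, over $\mu$, $S$ and attacks, of $\mathbb E[\|\hat\mu-\mu\|^2\mathbf 1\{\text{no alarm}\}]$.

**Theorem 4 (Limit of noise tests).** *Let $1\le f<n$ and $0<q<1$. Every level-$q$ rule based on $g$ has undetected error at least*

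$$
(1-\sqrt{3q})\,(1+\sqrt\alpha)^2\,\mathcal R_{\rm ref}.
$$

*There is a level-$q$ rule whose undetected error is at most*

$$
\Big(1+\sqrt{n/d}+\sqrt{2\ln(1/q)/d}\Big)^2(1+\sqrt\alpha)^2\,\mathcal R_{\rm ref}.
$$

*Proof.* See Appendix A.5.

**Auxiliary data:** A secret gradient removes the loss only if it is accurate enough.

**Theorem 5 (Auxiliary gradient).** *Let $1\le f<n\le d$. Then*

$$
\left(1-\frac{C\sigma^2d}{\alpha(1-\sqrt\alpha)^2n^2\tau^2}\right)(1+\sqrt\alpha)^2\,\mathcal R_{\rm ref}
\ \le\ \mathcal R_\tau\ \le\ \mathcal R_{\rm ref}+(n-1)\tau^2 .
$$

*Proof.* See Appendix A.6.

For $\alpha\le1/4$ we have $(1+\sqrt\alpha)^2\mathcal R_{\rm ref}=\Gamma(\alpha)\sigma^2d/n$. So for fixed $\alpha\le1/4$, $d\gg n$ and $\tau^2\gg\sigma^2d/n^2$, ignoring the auxiliary gradient is asymptotically optimal.

## 6 Numerical Consequences

We ran no experiments. The table evaluates the limits in Theorems 3 and 4, the latter with a slowly vanishing level, as multiples of $\mathcal R_{\rm ref}$.

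| Byzantine fraction | 1% | 10% | 20% | 25% | 40% | 60% | 90% |
|---|---|---|---|---|---|---|---|
| Server must answer | 1.21 | 1.73 | 2.09 | 2.25 | 3.60 | n/a | n/a |
| Server may raise an alarm | 1.21 | 1.73 | 2.09 | 2.25 | 2.66 | 3.15 | 3.80 |

Up to 25%, the attacker loses nothing by remaining undetectable. Beyond 25%, it does strictly better by mirroring some workers, although this reveals that an attack is under way.

These figures do not contradict the experiments in [1]. There the server has auxiliary data, accumulates scores over many rounds, and faces different attacks. Theorem 4 says that, in our one-round model, no improvement of the noise test could take the place of those other resources.

## 7 Conclusion

We found the exact leading error of one round of Gaussian aggregation against an omniscient minority when $d\gg n\gg1$. It changes form at a Byzantine fraction of one quarter.

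Three questions remain open here. Algorithm 1 searches over subsets of workers, and we do not know whether a polynomial-time rule attains $\Gamma$. We have not determined the constant when $d$ is proportional to $n$. Finally, our lower bounds concern a single round, and a server that compares rounds may do better.

## A Supplementary Material

### A.1 Two Lemmas

The first lemma bounds the interaction between workers that are never honest together. Its last step is a standard Schur multiplier argument; see [18].

**Lemma 1.** *Let $S$ be a random subset of a finite set $M$, with $p_i=\Pr(i\in S)\in(0,1)$ and $\theta_i=(1-p_i)/p_i$. Let $A$ be real symmetric, with $A\preceq\kappa I$ and $A_{ij}=0$ whenever $\Pr(i,j\in S)>0$. Let the reals $\psi_i$ satisfy $\psi_i+\psi_j\ge0$ whenever $A_{ij}\ne0$. Then for all $a\in\mathbb R^M$,*

$$
a^\top Aa\le\kappa\sum_i a_i^2\,\theta_i\,e^{2\psi_i}.
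$$

*Proof.* Let $S'$ be an independent copy of $S$. If $v$ is supported on $S\setminus S'$ and $v'$ on $S'\setminus S$, then

$$
\pm2v^\top Av'=(v\pm v')^\top A(v\pm v')\le\kappa(\|v\|^2+\|v'\|^2).
$$

Rescaling gives $|v^\top Av'|\le\kappa\|v\|\|v'\|$.

Given $w,w'\in\mathbb R^M$, put $v_i=\mathbf 1\{i\in S\setminus S'\}w_i/p_i$ and $v'_j=\mathbf 1\{j\in S'\setminus S\}w'_j/p_j$. If $A_{ij}\neq0$, the conditions $i\in S$ and $j\in S'$ already force $j\notin S$ and $i\notin S'$. Hence $\mathbb E[v^\top Av']=w^\top Aw'$. By Cauchy–Schwarz,

$$
|w^\top Aw'|\le\kappa\Big(\sum_i\theta_i|w_i|^2\Big)^{1/2}\Big(\sum_i\theta_i|w_i'|^2\Big)^{1/2}.
$$

This is an operator norm bound on a real matrix, so it also holds for complex $w,w'$.

Let $\xi$ be standard Cauchy, so that $\mathbb Ee^{\mathrm i\xi s}=e^{-|s|}$. Take $w_j=w'_j=a_je^{\psi_j}e^{\mathrm i\xi\psi_j}$. The assumption on $\psi$ gives $\mathbb E[w^\top Aw]=a^\top Aa$, and the claim follows. ∎

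The second lemma collects the scalar inequalities. For $\alpha\in(0,1/2)$ put

$$
\delta=1-2\alpha,\qquad x=\min\{\sqrt\alpha,\tfrac12\},\qquad X=1+2x\in(1,2].
$$

For a parameter $z\in[\delta,X)$ put

$$
\kappa=\frac z\delta,\qquad b=X+\max\{\kappa,2z\},\qquad t=\frac{(X-z)^2}{(X+1)b},
$$

$$
F(\eta)=\frac{1+\eta}{X-\eta},\qquad L(\eta)=\frac{1+\eta/t}{b},\qquad \theta(\eta)=\frac{1-\eta}{1+\eta}.
$$

Since $b\ge X+1$, we have $0<t\le X^2/(X+1)^2<1/2$. The function $F$ is convex on $\eta<X$, and the slope of $L$ equals $F'(z)$. On $(-t,t)$ define $N=1/L-1/F$.

**Lemma 2.**

*(a) $N/\theta$ is nonincreasing on $(-t,0]$, and $N(0)\ge\kappa$.*

*(b) $N(\eta)N(-\eta)\ge\kappa^2$ for $|\eta|<t$. Also $L(t)\le F(t)$.*

*(c) $\dfrac1\kappa\Big(F(z)+\dfrac{\kappa-1}b\Big)\ge\dfrac{1+x}{x\,\Gamma(\alpha)}$.*

*Proof.* (a) We have $N(0)=b-X\ge\kappa$ and

$$
\frac{N(\eta)}{\theta(\eta)}=\frac{b(1+\eta)}{(1-\eta)(1+\eta/t)}-\frac{X-1}{1-\eta}-1 .
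$$

The term $-(X-1)/(1-\eta)$ is decreasing. The first term has logarithmic derivative $2/(1-\eta^2)-1/(t+\eta)$. This is nonpositive on $(-t,0]$, because $2(t+\eta)\le1+2\eta\le1-\eta^2$ there.

(b) Put $s=\eta/t$ and $\xi_\pm=1/F(\pm\eta)$. Then $\xi_+\xi_-=(X^2-\eta^2)/(1-\eta^2)\ge X^2$, and

$$
(1+s)\xi_++(1-s)\xi_-=2X-\frac{2(X+1)t(1-t)s^2}{1-\eta^2}\le2X-2(X+1)t(1-t)s^2 .
$$

Using $b(X+1)t=(X-z)^2$, we get

$$
\begin{aligned}
(1-s^2)N(\eta)N(-\eta)&=\big(b-(1+s)\xi_+\big)\big(b-(1-s)\xi_-\big)\\
&\ge(b-X)^2+s^2\big[2(1-t)(X-z)^2-X^2\big].
\end{aligned}
$$

We must show that this is at least $\kappa^2(1-s^2)$. Both expressions are affine in $s^2$, and the case $s=0$ is $b-X\ge\kappa$. At $s^2=1$ we need

$$
(b-X)^2+2(1-t)(X-z)^2\ge X^2 .
$$

- If $t\le1/3$, the left side is at least $4z^2+\frac43(X-z)^2=X^2+\frac13(X-4z)^2$.
- If $1/3\le t\le1/2$, it is at least $2t(1-t)(X+1)b\ge\frac49(X+1)^2\ge X^2$.

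Together with (a), this shows that $N>0$ on $(-t,t)$. Letting $\eta\uparrow t$ gives $L(t)\le F(t)$.

(c) If $\alpha\ge1/4$, then $X=2$, $b=2+\kappa$ and $\Gamma=(1+\delta)/\delta$. The left side equals

$$
\frac{3(1+\delta)}{(2-\delta\kappa)(2+\kappa)} .
$$

This is at least $3\delta/(1+\delta)$, because $(2-\delta\kappa)(2\delta+\delta\kappa)\le(1+\delta)^2$.

If $\alpha\le1/4$, then $\delta=1-2x^2\ge1/2$ and $b=X+2z$. The right side is $\lambda=(1-x)/x\ge1$. From $\lambda X-1=\delta/x=\delta(1+\lambda)$ we obtain

$$
\kappa\lambda-F(z)=(\kappa-1)\frac{1-\lambda z}{X-z}.
$$

It therefore suffices that $(1-\lambda z)(X+2z)\le X-z$, which is equivalent to $\lambda X+2\lambda z\ge3$. This holds because $\lambda X=1+\delta/x\ge2$ and $2\lambda z\ge2\delta\ge1$. ∎

### A.2 Proof of Theorem 1

Use the notation of A.1 with $\alpha=f/n$. Define matrices by $K_{ij}=1-\|y_i-y_j\|^2/2$ and $A=I-K$. Then $A$ has zero diagonal, and $A_{ij}=0$ whenever $i$ and $j$ lie in a common $S_\omega$. For any point $c$ and any $w\in\mathbb R^n$, expanding the square gives

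$$
\Big\|\sum_iw_i(y_i-c)\Big\|^2=w^\top Kw+\Big(\sum_iw_i\Big)\Big(\sum_iw_iD_i\Big),\qquad D_i=\|y_i-c\|^2-1.\tag{4}
$$

**Step 1: choosing the center.** Fix $z_1\in(1,X)$ so close to $X$ that $\delta/z_1+(X-z_1)^2<\delta$. Given a distribution $\pi$ on $\Omega$ and a vector $e\in[0,1]^n$, define

$$
p_i=\Pr_\pi(i\in S_\omega),\qquad \eta_i=2p_i-1,\qquad u=\sum_ie_i,\qquad z=\frac{\delta n}{\max\{u,\ \delta n/z_1\}}\in[\delta,z_1].
$$

With $\kappa,b,t,L$ determined by this $z$, define

$$
a_i=e_iF(\eta_i)+(1-e_i)\max\{L(\eta_i),0\},\qquad W=\sum_ia_i,\qquad c=\frac1W\sum_ia_iy_i .
$$

Since $\sum_i\eta_i=\delta n>0$, some $\eta_i$ is positive, and so $W>0$. All these quantities are continuous in $(\pi,e)$.

Consider the map that adds the vector $\big((\|\mu_\omega-c\|)_\omega,(\eta_i-t)_i\big)$ to $(\pi,e)$, and then projects onto the product of the simplex and the cube. By Brouwer's theorem it has a fixed point. There, $(\pi,e)$ maximizes the inner product with the added vector over this product. Hence:

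- $\pi$ is supported on those $\omega$ for which $\|\mu_\omega-c\|$ equals its maximum $R$.
- $e_i=1$ if $\eta_i>t$, and $e_i=0$ if $\eta_i<t$.

We work at this fixed point and show that $R^2\le\Gamma(\alpha)/n$.

The second property gives $\delta n=\sum_i\eta_i\le u+nt$. If $u\le\delta n/z_1$, then $z=z_1$ and $t\le(X-z_1)^2$, which contradicts the choice of $z_1$. So $u>0$, $uz=\delta n$ and $\kappa=n/u$.

**Step 2: the total weight is large.** Bound $F$ below by its tangent at $z$. That tangent has the same slope as $L$, so

$$
W\ge uF(z)+\frac{n-u}{b}+F'(z)\Big(\sum_i\eta_i-uz\Big).
$$

The last bracket is zero. By Lemma 2(c),

$$
W\ge\frac{(1+x)\,n}{x\,\Gamma(\alpha)}.\tag{5}
$$

**Step 3: the interaction is small.** Let $H=\{i:\eta_i\ge t\}$ and $M=\{i:|\eta_i|<t\}$. Then $|H|\ge u$, and $a$ is supported on $H\cup M$. On $M$ we have $a_i=L(\eta_i)$. On $H$ we have $a_i\le F(\eta_i)$, where Lemma 2(b) covers the case $\eta_i=t$.

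If $\eta_i+\eta_j>0$, then $p_i+p_j>1$. So $i$ and $j$ lie in a common $S_\omega$, and $A_{ij}=0$. In particular, $A$ vanishes on $H\times(H\cup M)$.

Take $v\in\mathbb R^M$. Extend it by the value $-(\sum_i v_i)/|H|$ on $H$ and by zero elsewhere. The extension sums to zero, so (4) gives

$$
v^\top Av\le\|v\|^2+\frac{(\sum_iv_i)^2}{|H|}\le\Big(1+\frac{|M|}{|H|}\Big)\|v\|^2\le\kappa\|v\|^2 .
$$

Define $\psi(\eta)=\frac12\ln\frac{N(\eta)}{\kappa\theta(\eta)}$ for $-t<\eta\le0$, and $\psi(\eta)=-\psi(-\eta)$ for $0<\eta<t$. By Lemma 2(a), $\psi$ is nonnegative and nonincreasing on $(-t,0]$. Therefore $\psi(\eta_i)+\psi(\eta_j)\ge0$ whenever $i,j\in M$ and $\eta_i+\eta_j\le0$.

For $\eta\le0$ we have $\kappa\theta e^{2\psi}=N$. For $\eta>0$, the identity $\theta(\eta)\theta(-\eta)=1$ and Lemma 2(b) give $\kappa\theta e^{2\psi}=\kappa^2/N(-\eta)\le N(\eta)$. Applying Lemma 1 on $M$ yields

$$
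a^\top Aa\le\sum_{i\in M}a_i^2N(\eta_i).
$$

Put $Q=\sum_{i\in H\cup M}a_i^2/p_i$. Since $(1+x)/p_i-1=1/F(\eta_i)$,

$$
(1+x)Q-a^\top Ka\le\sum_{i\in H}\frac{a_i^2}{F(\eta_i)}+\sum_{i\in M}\frac{a_i^2}{L(\eta_i)}\le W.\tag{6}
$$

**Step 4: bounding the radius.** Let $w_i=a_i/p_i$ on $H\cup M$, and $w_i=0$ elsewhere. For $\omega$ in the support of $\pi$ and $i\in S_\omega$, we have $D_i=R^2+2\langle y_i-\mu_\omega,\mu_\omega-c\rangle$. Orthonormality gives

$$
\sum_{i\in S_\omega}w_iD_i\ge R^2\sum_{i\in S_\omega}w_i-2R\Big(\sum_{i\in S_\omega}w_i^2\Big)^{1/2}.
$$

Averaging over $\pi$ and using Jensen's inequality gives $\sum_ia_iD_i\ge R^2W-2R\sqrt Q$.

The left side of (4) vanishes for the weights $a$, so $W\sum_ia_iD_i=-a^\top Ka$. Thus

$$
R^2W^2\le2RW\sqrt Q-a^\top Ka\le\frac{R^2W^2}{1+x}+(1+x)Q-a^\top Ka .
$$

By (6), $R^2\le(1+x)/(xW)$. By (5), this is at most $\Gamma(\alpha)/n$. ∎

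### A.3 Proof of Theorem 2

Rescale so that $\sigma=1$. By the *clean law* we mean the joint law of honest uploads when $\mu$ is drawn from the prior. Fix $(B,j)$.

Given the honest uploads, $\mu-m_S$ is $\mathcal N(0,I/(h+\nu))$. So the average $\bar g_B=m_S-(\mu-m_S)/\rho$ is conditionally Gaussian with mean $m_S$. Its variance per coordinate is

$$
\frac1{\rho^2(h+\nu)}=\frac1{h+\nu}+\frac1\beta .
$$

This is the conditional law of the average of $\beta$ further honest uploads. The deviations $W_i-\bar W$ are independent of it, and they also have the honest law. Hence the uploads of $U\cup K_j$ have the clean law. For $k=0$, this proves the last claim.

Under the clean law, $(g_i-m_U)_{i\in K_j}$ is centered Gaussian and independent of the uploads of $U$. Negating it preserves the joint law. So the law of all $n$ uploads is the same for every $(B,j)$, which means that $(B,j)$ is independent of $g$.

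By construction,

$$
\mu=(1+\rho)m_S-\rho\,\bar g_B.\tag{7}
$$

Average this over $(B,j)$ with $g$ fixed. The mean of $\bar g_B$ is $\bar g_U=(1+\nu/u)m_U$. The mean of $\sum_{i\in S}g_i$ is

$$
(u-\beta)\bar g_U+km_U=(h+\nu-\beta\nu/u)\,m_U .
$$

Since $\beta/(h+\nu)=\rho^2/(1-\rho^2)$, we obtain $\mathbb E[\mu\mid g]=(1-\nu r/u)m_U$.

Each coordinate of $m_U$ has variance $u/(\nu(u+\nu))$. The Bayes risk is therefore

$$
\mathbb E\|\mu\|^2-\mathbb E\big\|\mathbb E[\mu\mid g]\big\|^2=\frac d\nu-\frac{d\,(u-\nu r)^2}{u\nu(u+\nu)}=d\;\frac{1+2r-\nu r^2/u}{u+\nu}.\qquad∎
$$

### A.4 Proof of Theorem 3

**Lower bound.** Letting $\nu\to0$ in (3) gives

$$
\mathcal R\ge\frac{\sigma^2d}{n-2k}\cdot\frac{1+\rho}{1-\rho},\qquad\rho=\sqrt{\frac{f-k}{n-k}} .
$$

For $\alpha\le1/4$, take $k=0$. For $\alpha>1/4$, take $k=\lfloor n(1-\frac1{4\alpha})\rfloor$. Then $(f-k)/n\to(1-2\alpha)^2/(4\alpha)>0$, so $k$ is eventually admissible. Moreover $\rho\to1-2\alpha$ and $(n-2k)/n\to(1-2\alpha)/(2\alpha)$. In both cases the bound is $(\Gamma(\alpha)+o(1))\sigma^2d/n$.

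**Upper bound.** We need Theorem 1 to survive small errors, uniformly in $n$. Maurey's sampling argument [19] reduces the question to a bounded number of points.

**Lemma 3.** *For all $\alpha\in(0,1/2)$ and $\gamma>0$ there is $\zeta>0$ with the following property. For every $n$, every $f\le\alpha n$ and any points $y_i$ in any dimension, $\mathcal K_\zeta$ lies in a ball of squared radius $(\Gamma(\alpha)+\gamma)/n$.*

*Proof.* Suppose there are counterexamples with $\zeta\to0$. Fix an integer $m$ with $(1-1/m)(\Gamma(\alpha)+\gamma)\ge\Gamma(\alpha)+\gamma/2$.

The center of a smallest enclosing ball is a convex combination of the farthest points. So $\mathcal K_\zeta$ carries a distribution whose variance is the squared radius. The empirical variance of $m$ independent draws has expectation $1-1/m$ times this. After multiplying all points by $\sqrt n$, each counterexample thus supplies points $\mu_1,\dots,\mu_m$, with witnessing sets $S_1,\dots,S_m$, whose empirical variance is at least $\Gamma(\alpha)+\gamma/2$.

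For nonempty $J\subseteq\{1,\dots,m\}$, consider the workers that belong to $S_l$ exactly for $l\in J$. Let $\lambda_J$ be their fraction of all workers, and let $\bar y_J$ be their average. Pass to a subsequence on which every $\lambda_J$ converges, and discard those $J$ whose limit is zero. For $l\in J\cap J'$, plausibility gives

$$
\Big|\langle\bar y_J-\mu_l,\ \bar y_{J'}-\mu_l\rangle-\frac{\mathbf 1\{J=J'\}}{\lambda_J}\Big|\le\frac{\zeta}{\sqrt{\lambda_J\lambda_{J'}}}.\tag{8}
$$

There are at most $m+2^m$ points, and their mutual distances are bounded by (2) and (8). Embed them isometrically in a fixed Euclidean space with $\mu_1=0$, and pass to a convergent subsequence. In the limit:

- (8) holds with $\zeta=0$, and the variance bound still holds.
- $\sum_J\lambda_J\le1$, and $\sum_{J\ni l}\lambda_J\ge1-\alpha$ for every $l$.

Now take a large integer $n'$. For each $J$, create $\lfloor n'\lambda_J\rfloor$ points $\bar y_J/\sqrt{n'}+o_{J,i}$. The offsets $o_{J,i}$ lie in a new orthogonal subspace for each $J$. Their Gram matrix is $I-\mathbf 1\mathbf 1^\top/(n'\lambda_J)$, which is positive semidefinite. Add arbitrary points to reach $n'$ in total.

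For each $l$, the vectors from $\mu_l/\sqrt{n'}$ to the points with $J\ni l$ are exactly orthonormal. There are at least $n'-f'$ of them, where $f'=\lceil\alpha n'\rceil+2^m$. By Theorem 1, the empirical variance of the $\mu_l$ is at most $\Gamma(f'/n')$. This tends to $\Gamma(\alpha)$ as $n'\to\infty$, a contradiction. ∎

To finish, draw noise for all $n$ workers and collect it in an $n\times d$ matrix $Z$. Put $\zeta^*=\|ZZ^\top/d-I\|$ and $\zeta_0=(n/d)^{1/4}$. The scaled mean $\mu/(\sigma\sqrt d)$ lies in $\mathcal K_{\zeta^*}$, however the honest set was chosen.

If $\zeta^*\le\zeta_0$, then $\hat\zeta=\zeta_0$. By Lemma 3 and the continuity of $\Gamma$, the squared error is at most $(\Gamma(\alpha)+o(1))\sigma^2d/n$.

Otherwise $\hat\zeta\le\zeta^*$, and the chosen center lies in the convex hull of $\mathcal K_{\hat\zeta}\subseteq\mathcal K_{\zeta^*}$. By (2), the squared error is at most $4(1+\zeta^*)\sigma^2d/(n-2f)$. This case contributes $o(\sigma^2d/n)$, because (1) gives

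$$
\mathbb E\big[(1+\zeta^*)\mathbf 1\{\zeta^*>\zeta_0\}\big]\le(1+1/\zeta_0)\,\mathbb E\zeta^*\to0.\qquad∎
$$

### A.5 Proof of Theorem 4

Let $\bar g$ be the average of all uploads. Let $G$ be the $n\times d$ matrix with rows $g_i-\bar g$. Under the clean law, its nonzero singular values are distributed as those of $\sigma$ times an $(n-1)\times d$ standard Gaussian matrix. Let $s\in\{0,1\}^n$ be the indicator of $S$.

**Lower bound.** Use Algorithm 2 with $k=0$. The vector $s$ is uniform over the indicators of $h$-sets and independent of $g$. Equation (7) gives

$$
\mu-\mathbb E[\mu\mid g]=\frac rf\,G^\top(s-\mathbb Es).\tag{9}
$$

The conditional variance $V=\mathbb E\big[\|\mu-\mathbb E[\mu\mid g]\|^2\mid g\big]$ is therefore a constant multiple of $\|G\|_F^2$. It is a scaled chi-squared variable, so $\mathbb EV^2\le3(\mathbb EV)^2$.

The uploads have the clean law, so the alarm has probability at most $q$. By Cauchy–Schwarz, the undetected error is at least

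$$
\mathbb E[V\mathbf 1\{\text{no alarm}\}]\ge(1-\sqrt{3q})\,\mathbb EV .
$$

By A.3, $\mathbb EV\to(1+\sqrt\alpha)^2\mathcal R_{\rm ref}$ as $\nu\to0$.

**Upper bound.** Raise an alarm if $\|G\|>\sigma\big(\sqrt d+\sqrt n+\sqrt{2\ln(1/q)}\big)$, and otherwise output $\bar g$. By (1), this rule has level $q$.

We have $\bar g-\bar g_S=G^\top(\mathbf 1/n-s/h)$, and the vector in parentheses has squared norm $\alpha/h$. So $\|\bar g-\bar g_S\|\le\|G\|\sqrt{\alpha/h}$. Since $\mathbb E\|\bar g_S-\mu\|^2=\mathcal R_{\rm ref}$, Minkowski's inequality gives the bound. ∎

### A.6 Proof of Theorem 5

**Upper bound.** As in [13], we use the trusted estimate only within a low-dimensional subspace. Project $g_0$ onto the affine hull of the uploads. This hull has dimension at most $n-1$, contains $\bar g_S$, and is independent of $Z_0$. The expected squared error is therefore at most $\mathbb E\|\bar g_S-\mu\|^2+(n-1)\tau^2$.

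**Lower bound.** Use the attack and notation of A.5, and condition on $g$. The coordinates of $s$ are negatively associated [20]. With Hoeffding's lemma, this gives

$$
\mathbb Ee^{\langle v,\,s-\mathbb Es\rangle}\le\prod_i\mathbb Ee^{v_i(s_i-\mathbb Es_i)}\le e^{\|v\|^2/8}
$$

whenever all $v_i$ have the same sign. Splitting a general $v$ by sign and applying Cauchy–Schwarz gives the bound $e^{\|v\|^2/4}$. By the Donsker–Varadhan inequality, every law $P$ on $h$-sets then satisfies

$$
\|\mathbb E_Ps-\mathbb Es\|^2\le\mathrm{KL}(P\,\|\,\text{uniform}).
$$

Take $P$ to be the posterior given $g_0$. The average divergence is the mutual information between $s$ and $g_0$ given $g$. Comparing the law of $g_0$ with $\mathcal N(\mathbb E[\mu\mid g],\tau^2I)$ bounds this information by $V/(2\tau^2)$.

By (9), observing $g_0$ thus lowers the Bayes risk by

$$
\mathbb E\big\|\mathbb E[\mu\mid g,g_0]-\mathbb E[\mu\mid g]\big\|^2\le\frac{r^2}{2f^2\tau^2}\,\mathbb E\big[\|G\|^2V\big]\le\frac{C\,r^2\sigma^2d}{f^2\tau^2}\,\mathbb EV .
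$$

The last step uses Cauchy–Schwarz, (1), $d\ge n$ and $\mathbb EV^2\le3(\mathbb EV)^2$. As $\nu\to0$, we have $r/f\to1/\big(n\sqrt\alpha(1-\sqrt\alpha)\big)$ and $\mathbb EV\to(1+\sqrt\alpha)^2\mathcal R_{\rm ref}$. This proves the lower bound. ∎
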